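# Continual Learning via Drift-Plus-Penalty without the $O(1/V)$–$O(V)$ Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner has to fit each new task while retaining the earlier ones. Shah et al. (2026a) track forgetting with virtual queues and prove that their drift-plus-penalty method, COLD, has optimality gap $O(1/V)$ and average queue $O(V)$, where $V$ is a control parameter. We show that this trade-off can be removed. Our algorithm, COLD-BET, uses the same benchmark and queues, and it also solves one weighted replay problem per task. It adapts the replay weights by a betting rule that takes the benchmark's forgetting tolerance as an input. For arbitrary bounded, possibly non-convex losses, it has gap $O(1/T)$ after $T$ tasks, average queue $O(1)$, and largest queue $O(\log T)$. We also determine the optimal limiting value of the average queue exactly: it is the stationary mean of a queue with Bernoulli arrivals. No learner that deploys minimizers of weighted replay objectives and has vanishing gap can do better in the worst case, even if it knows all future tasks.

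## 1 Introduction

In continual learning (CL), tasks arrive one at a time and only a small part of each data set is kept. Training on the newest task can destroy performance on older ones (McCloskey & Cohen, 1989). The learner therefore needs both *plasticity*, to fit the current task, and *stability*, to retain the past.

Shah et al. (2026a) quantify these goals through the drift-plus-penalty (DPP) method. Plasticity is measured against the best model whose excess replay loss on every past task is at most $\delta'$. Stability is measured by virtual queues that accumulate forgetting beyond a larger tolerance $\delta$. Their main result, Theorems 1 and 2 of that paper, bounds the optimality gap by $O(1/V)$ and the average queue by $O(V)$. To reach gap $O(1/T)$, one must accept a queue bound of order $T$. They leave the automatic adaptation of $V$ as an open problem.

We give an adaptation rule under which the gap vanishes and the average queue stays bounded.

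**Contributions:** Let $\epsilon=\delta-\delta'$.

- **Constant total excess loss.** For any budget $\rho>0$, the optimality gap is at most $\rho/T$ at every horizon $T$ (Theorem 1).
- **Queue bounds without $V$.** The earlier queue bound is $\bar\Delta/\epsilon$ plus a term proportional to $V$, where $\bar\Delta$ is half the mean squared queue increment. We replace the second term by one that tends to zero. The guarantee also holds for each task separately (Theorem 2).
- **The exact optimum.** For losses in $[0,1]$, the best worst-case limit of the average queue under weighted replay is an explicit constant $q^*$ (Theorems 3 and 4). When $1/\delta$ is an integer, $q^*=\delta'(1-\delta)/(2\epsilon)$.
- **The role of $\delta'$.** Unlike COLD, our algorithm takes $\delta'$ as an input. Some such input is necessary: a weighted replay learner with gap $O(1/V)$ for all $\delta'<\delta$ at once must have average queue $\Omega(V)$ in the worst case (Theorem 4).

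The table compares the bounds for losses in $[0,1]$ and fixed $\delta,\delta',\rho$. Here $D$ measures task variation.

| | Optimality gap | Average queue | Largest queue |
|---|---|---|---|
| Shah et al. (2026a) | $\bar\Delta/V$ | $\bar\Delta/\epsilon+V(\delta'+2D)/\epsilon$ | not stated |
| Theorems 1–2 | $\rho/T$ | $\bar\Delta/\epsilon+O(\log^2T/\sqrt T)$ | $O(\log T)$ |
| Theorems 1–3 | $\rho/T$ | $q^*+O(\log^2T/\sqrt T)$ | $O(\log T)$ |
| Theorem 4 (lower bound) | if $T^{-\Omega(1)}$ | at least $q^*-o(1)$ | $\Omega(\log T)$ |

**Novelty:** In standard DPP, including versions with exponential Lyapunov functions, a weight is a prescribed function of the current queues. Here it also depends on their history. When forgetting exceeds $\delta'$ in the weighted average over past tasks, the learner is beating the benchmark on the current task. We reinvest this certified gain in future replay weights. A moderate backlog that persists can then produce a large weight, without the queue itself becoming large.

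**Technical challenges:** The benchmark loss is unobserved, so gains must be certified from replay losses alone. The number of constraints grows with time, and each needs its own guarantee. The exact constant requires a pathwise comparison between an arbitrary task sequence and a stochastic queue. The lower bound must allow the learner to reuse models and to influence its own reference losses.

## 2 Related Works

**Rehearsal/Replay-Based Methods:** GEM (Lopez-Paz & Ranzato, 2017) and A-GEM (Chaudhry et al., 2019) constrain individual updates using stored samples. Elenter et al. (2023) study replay through Lagrangian duality. The closest work is Shah et al. (2026a), whose formulation we adopt. Its federated extension (Shah et al., 2026b) also uses a fixed $V$.

**Drift-Plus-Penalty and Long-Term Constraints:** Neely (2010) develops the classical $O(1/V)$–$O(V)$ theory. For stochastic network utility problems, Neely (2006) obtains an optimal $O(1/V)$–$O(\log V)$ trade-off using exponential Lyapunov functions. His lower bound does not apply here, because the CL benchmark satisfies its constraints with slack $\epsilon$.

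In constrained online convex optimization, Sinha & Vaze (2024) and Yu et al. (2026) obtain $\tilde O(\sqrt T)$ static regret and violation for general convex costs. Bechavod et al. (2025) consider changing benchmarks that are feasible with a margin. In these models the learner acts before seeing the cost, so the rates are not directly comparable with ours. Our bound on the largest queue is of the familiar exponential-potential type. The main new results are the constant average queue at vanishing gap and its exact value.

**Learning by Betting:** We use the principle that bounded gambling capital forces a sequence to obey probabilistic laws (Shafer & Vovk, 2001; Vovk et al., 2005). Orabona & Pál (2016) use coin betting for online optimization. Jain et al. (2022) apply it to Lagrange multipliers in constrained Markov decision processes, with $O(1/\sqrt T)$ gap and violation. Our repeated deposits follow the Shiryaev–Roberts construction (Roberts, 1966), and clipping at a running maximum follows Cutkosky (2019). The quantity $\bar\Delta/\epsilon$ is a pathwise form of Kingman's (1962) bound. Our lower bound uses a random binary matrix, as Klein & Young (2015) do for Lagrangian methods.

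Sections 3 and 4 describe the problem and the algorithm. Section 5 states the guarantees and Section 6 the lower bounds. All proofs are in the appendix.

## 3 Continual Learning: Problem Formulation

Let $\mathcal W$ be a set of models. Task $t$ has a loss $\Phi_t:\mathcal W\to[0,\infty)$ and a replay loss $\hat\Phi_t:\mathcal W\to[0,\infty)$, computed from its stored samples. The learner chooses $\mathbf w_t$ with access to $\Phi_t$ and $\hat\Phi_1,\dots,\hat\Phi_{t-1}$. We assume neither convexity nor smoothness.

**Problem Setting:** Fix $0<\delta'<\delta$ and set $\epsilon=\delta-\delta'$. As in Shah et al. (2026a), we assume that the ideal problem

$$
\min_{\mathbf w\in\mathcal W}\Phi_t(\mathbf w)\quad\text{subject to}\quad \hat\Phi_k(\mathbf w)-\inf\hat\Phi_k\le\delta'\ \text{ for all }k<t \tag{1}
$$

has a solution $\mathbf w_t^*$. Forgetting is measured from a reference loss $r_{t,k}$. Their two choices are:

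1. *Case 1 (COLD):* $r_{t,k}=\hat\Phi_k(\mathbf w_{t-1})$.
2. *Case 2 (COLD-ORACLE):* $r_{t,k}=\min_{s<t}\hat\Phi_k(\mathbf w_s)$.

Our upper bounds allow any $r_{t,k}\ge\inf\hat\Phi_k$, including the infimum itself when it is known. With $v^+=\max\{v,0\}$, the queues are defined by $Q_k[k]=0$ and, for $t>k$,

$$
Q_k[t]=(Q_k[t-1]+y_{t,k})^+,\qquad y_{t,k}=\hat\Phi_k(\mathbf w_t)-r_{t,k}-\delta. \tag{2}
$$

Unrolling gives

$$
Q_k[t]=\Big(\max_{k<s\le t}\sum_{i=s}^t y_{i,k}\Big)^+. \tag{3}
$$

A queue bound therefore limits the excess forgetting over every window. In Case 1 these sums telescope, so bounded losses give bounded queues for any learner. The substantive case is Case 2.

Let $\bar Q[t]=\frac1t\sum_{k\le t}Q_k[t]$. The two performance measures are

$$
\mathrm{Gap}_T=\frac1T\sum_{t=1}^T\big(\Phi_t(\mathbf w_t)-\Phi_t(\mathbf w_t^*)\big),\qquad
\mathrm{Queue}_T=\frac1T\sum_{t=2}^T\bar Q[t-1].
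$$

The computational primitive is the weighted replay problem

$$
\min_{\mathbf w\in\mathcal W}\ \Phi_t(\mathbf w)+\sum_{k<t}\lambda_{t,k}\hat\Phi_k(\mathbf w),\qquad\lambda_{t,k}\ge0. \tag{4}
$$

In the normalization used in their proofs, Shah et al. take $\lambda_{t,k}=Q_k[t-1]/(V(t-1))$ and solve (4) exactly. Their Theorems 1 and 2 state that

$$
\mathrm{Gap}_T\le\frac{\bar\Delta}{V},\qquad
\mathrm{Queue}_T\le\frac{\bar\Delta}{\epsilon}+\frac{V(\delta'+2D)}{\epsilon}, \tag{5}
$$

where

$$
\bar\Delta=\frac1T\sum_{t=2}^T\frac1{2(t-1)}\sum_{k<t}y_{t,k}^2,\qquad
D=\frac1T\sum_{t=2}^T\sup_{\mathbf w}|\Phi_t(\mathbf w)-\hat\Phi_{t-1}(\mathbf w)|.
$$

## 4 Proposed Algorithm

Define the observable quantities

$$
z_{t,k}=(\hat\Phi_k(\mathbf w_t)-r_{t,k})^+,\qquad x_{t,k}=z_{t,k}-\delta',\qquad
B_t=\max\big(\{\delta\}\cup\{z_{s,k}:k<s\le t\}\big).
$$

Then $x_{t,k}\ge-\delta'$ and $y_{t,k}\le z_{t,k}-\delta=x_{t,k}-\epsilon$.

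Each past task has two accounts, which bet that $x_{t,k}$ will be positive. Its replay weight is the total amount they bet. The first account controls the largest queue value, and the second controls the average.

The algorithm takes a budget $\rho>0$, a shape $\psi:[0,\infty)\to[0,\infty)$, and a discount $\gamma\in[0,1]$. The default choices are $\psi(q)=q$ and $\gamma=0$, with $1/0=\infty$. The bets per unit of capital are

$$
b^1_{t,k}=\frac{\epsilon}{\delta'(B_{t-1}+\epsilon)},\qquad
b^2_{t,k}=\frac{\psi(Q_k[t-1])}{d_{t,k}}, \tag{6}
$$

where

$$
d_{t,k}=2B_{t-1}\Psi_{t,k}\sqrt{\min\{t-k,1/\gamma\}},\qquad
\Psi_{t,k}=\max\Big\{\delta,\max_{k\le s<t}\psi(Q_k[s])\Big\}.
$$

**Algorithm 1: COLD with Betting (COLD-BET).** For $t=1,2,\dots$, perform the following steps, with $k$ ranging over past tasks and $j$ over $\{1,2\}$.

1. **Deposit:** set $A^j_{t,k}=C^j_k[t-1]+\dfrac{\rho}{2t(t-1)^2}$.
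2. **Set the weights:** $\lambda_{t,k}=b^1_{t,k}A^1_{t,k}+b^2_{t,k}A^2_{t,k}$.
3. **Train:** obtain $\mathbf w_t$ by solving (4) to additive accuracy $\xi_t\ge0$.
4. **Settle the bets:** $C^j_k[t]=e^{-\gamma}A^j_{t,k}(1+b^j_{t,k}x_{t,k})$.
5. Update the queues by (2), and initialize $Q_t[t]=C^1_t[t]=C^2_t[t]=0$.

Exact minimization is the case $\xi_t=0$. For the default shape, the second term of $\lambda_{t,k}$ equals $Q_k[t-1]/V_{t,k}$ with $V_{t,k}=d_{t,k}/A^2_{t,k}$. Each task thus has its own adaptive value of $V$.

Let $C[t]$ be the total capital after task $t$, with $C[0]=0$. The total deposit at task $t\ge2$ is $\rho_t=\rho/(t(t-1))$. Set $\rho_1=0$, so that $\sum_{t\ge1}\rho_t=\rho$. The next lemma is a DPP inequality in which capital serves as the Lyapunov function.

**Lemma 1.** *All balances and weights are nonnegative, and for every $t$,*

$$
\Phi_t(\mathbf w_t)-\Phi_t(\mathbf w_t^*)+e^\gamma C[t]-C[t-1]\le\rho_t+\xi_t. \tag{7}
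$$

*Proof:* See Appendix A.

## 5 Performance Analysis of the COLD-BET Algorithm

Let $G_t=\Phi_t(\mathbf w_t^*)-\inf\Phi_t+\xi_t$. We begin with plasticity.

**Theorem 1.** *For every shape, discount and horizon, COLD-BET satisfies*

$$
\mathrm{Gap}_T\le\frac{\rho}{T}+\frac1T\sum_{t=1}^T\xi_t.
$$

*If $\gamma>0$ and $G_t\le G$ for all $t$, then on every interval $I$ of tasks,*

$$
\sum_{t\in I}\big(\Phi_t(\mathbf w_t)-\Phi_t(\mathbf w_t^*)\big)\le\rho+\frac G\gamma+\sum_{t\in I}\xi_t.
$$

The second statement explains the optional discount. It prevents early gains from paying for a long later period of poor plasticity.

For the stability results, fix $T$ and write

$$
B=B_T,\qquad \ell=\ln\Big(2T^3\Big(1+\frac1\rho\sum_{t\le T}G_t\Big)\Big),
$$

$$
H=B\Big(1+\frac{\ell}{\ln(\delta/\delta')}\Big),\qquad
\mathcal E(n)=\frac{2\ell+2}{\sqrt n}+3\sqrt\gamma.
$$

The algorithm needs none of these quantities in advance.

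**Theorem 2.** *Suppose $\gamma\le\epsilon^2/(2\delta B)$, which always holds for $\gamma=0$.*

*(a) For every shape, $Q_k[t]\le H$ for all $k\le t\le T$.*

*(b) For $\psi(q)=q$, every task $k$ and every $1\le n\le T-k$ satisfy*

$$
\frac1n\sum_{t=k+1}^{k+n}Q_k[t-1]\le\frac1{2\epsilon n}\sum_{t=k+1}^{k+n}y_{t,k}^2+\frac{BH}{\epsilon}\mathcal E(n).
$$

*Moreover,*

$$
\mathrm{Queue}_T\le\frac{\bar\Delta}{\epsilon}+\frac{2BH}{\epsilon}\mathcal E(T).
$$

Feasibility in (1) gives $G_t\le\delta'+2\sup|\Phi_t-\hat\Phi_{t-1}|+\xi_t$ for $t\ge2$, and $G_1=\xi_1$. Hence $\sum_tG_t\le T(\delta'+2D)+\sum_t\xi_t$. The quantity that multiplies $V$ in (5) now enters only through a logarithm in the remainder.

A different shape gives the optimal constant.

**Definition 1.** Suppose $\delta<1$. Let $\beta_1,\beta_2,\dots$ be independent Bernoulli$(\delta')$ variables. Put $S_n=\sum_{i=1}^n(\beta_i-\delta)$ and $\tau_v=\min\{n\ge0:S_n\le-v\}$. Define

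$$
q^*=\mathbb E\sup_{n\ge0}S_n,\qquad h(q)=\int_0^q\mathbb E\tau_v\,dv,\qquad
\psi^*(q)=h(q+1-\delta)-h((q-\delta)^+).
$$

Thus $q^*$ is the stationary mean of a queue with Bernoulli$(\delta')$ arrivals and service $\delta$. When $1/\delta$ is an integer, Lemma 4 gives

$$
h(q)=\frac\delta\epsilon\int_0^q\lceil v/\delta\rceil\,dv,\qquad q^*=\frac{\delta'(1-\delta)}{2\epsilon}. \tag{8}
$$

**Theorem 3.** *Suppose the replay losses take values in $[0,1]$, $\delta<1$, and $\gamma\le\epsilon^2/(2\delta)$. With $\psi=\psi^*$, every task $k$ and every $1\le n\le T-k$ satisfy*

$$
\frac1n\sum_{t=k+1}^{k+n}Q_k[t-1]\le q^*+\frac{H+1}{\epsilon}\mathcal E(n).
$$

*Moreover, $\mathrm{Queue}_T\le q^*+2(H+1)\mathcal E(T)/\epsilon$.*

If all losses lie in $[0,1]$ and $\xi_t=0$, then $B\le1$ and $G_t\le1$. Substitution gives the following.

**Corollary 1.** *Fix $0<\delta'<\delta<1$ and $\rho>0$. For losses in $[0,1]$, COLD-BET with exact minimization, $\psi=\psi^*$ and $\gamma=0$ satisfies, at all horizons $T\ge2$,*

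$$
\mathrm{Gap}_T\le\frac\rho T,\qquad
\mathrm{Queue}_T\le q^*+O\Big(\frac{\log^2T}{\sqrt T}\Big),\qquad
\max_{k\le t\le T}Q_k[t]=O(\log T).
$$

*For a large known horizon, taking $\gamma=(\ln T)^{-3}$ preserves the first and third bounds and gives $\mathrm{Queue}_T\le q^*+o(1)$. It also bounds the total excess loss on every interval by $O(\log^3T)$.*

**Note:** The proofs use only the feasibility of $\mathbf w_t^*$. The algorithm may therefore be run with any upper bound on $\delta'$ that is smaller than $\delta$. That upper bound then replaces $\delta'$ in the queue estimates.

**Complexity and Limitations:** Beyond the requirements of COLD or COLD-ORACLE, the algorithm stores three scalars per past task. Each update takes constant work and one evaluation of $\psi$ per past task. The improvement over (5) concerns long task sequences, since the remainders can dominate at small $T$. Optimization errors enter through $\xi_t$, and we do not analyze training with a single gradient step per task. We report no experiments.

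## 6 Lower Bounds for Weighted Replay

A lower bound must restrict the learner, because deploying $\mathbf w_t^*$ itself gives zero gap and empty queues. We use the restriction shared by COLD and COLD-BET under exact minimization.

**Definition 2.** A sequence $\mathbf w_1,\dots,\mathbf w_T$ is a *weighted replay sequence* if each $\mathbf w_t$ minimizes some combination of $\Phi_t,\hat\Phi_1,\dots,\hat\Phi_{t-1}$ with nonnegative weights that are not all zero.

The weights and the tie-breaking may depend on all $T$ tasks and may be chosen with unlimited computation.

**Theorem 4.** *Fix $0<\delta'<\delta<1$ and use the Case 2 reference. For every sufficiently large $T$, there are $2\pi^2$-smooth losses $\Phi_t=\hat\Phi_t:[0,2T]\to[0,1]$ for which (1) is feasible even with tolerance $\delta'/2$, and which have the following property. Choose any weighted replay sequence on each of these instances, and let $g=\limsup_T\mathrm{Gap}_T$. Then $g\ge0$, and:*

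*(a) If $g=0$, then $\liminf_T\mathrm{Queue}_T\ge q^*$.*

*(b) If $\delta'\ge\delta/2$, then $\liminf_T\mathrm{Queue}_T\ge c/(g+\epsilon)-1$, where $c>0$ depends only on $\delta$.*

*(c) If $\mathrm{Gap}_T\le O(T^{-a})$ for some $a>0$, then $\max_{k\le t\le T}Q_k[t]=\Omega(\log T)$.*

Part (a) shows that the constant in Corollary 1 is exact for every pair of tolerances. Part (c) shows that the order of its largest queue is optimal.

Part (b) explains the input $\delta'$. Suppose a weighted replay learner guarantees gap $O(1/V)$ uniformly over all feasible $\delta'<\delta$, as COLD-ORACLE does. Applying (b) with $\delta'=\delta-1/V$ and large $V$ shows that its average queue is $\Omega(V)$. This happens on instances that are feasible with tolerance $\delta/2$. On the same instances, COLD-BET run with tolerance $\delta/2$ has vanishing gap against that benchmark, and its limiting average queue is bounded independently of $V$.

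## 7 Conclusions and Future Work

Once the benchmark tolerance is specified, the optimality gap can vanish without growth of the average queue. A betting rule for the replay weights achieves this with one minimization per task and attains the best possible limiting queue. Two questions remain open: whether the $\tilde O(T^{-1/2})$ remainder can be improved, and what can be guaranteed with a fixed number of gradient steps per task.

## A Theoretical Appendix

### A.1 Proof of Lemma 1

Since $B_{t-1}\ge\delta>\epsilon$ and $\gamma\le1$, (6) gives $b^j_{t,k}\delta'\le1/2$. Hence $1+b^j_{t,k}x_{t,k}\ge1/2$, and nonnegativity follows by induction. Summing Step 4 over the accounts gives

$$
e^\gamma C[t]=C[t-1]+\rho_t+\sum_{k<t}\lambda_{t,k}x_{t,k}.
$$

Both $\hat\Phi_k(\mathbf w_t)$ and $r_{t,k}$ are at least $\inf\hat\Phi_k$. By feasibility,

$$
\hat\Phi_k(\mathbf w_t^*)\le\min\{\hat\Phi_k(\mathbf w_t),r_{t,k}\}+\delta',
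$$

which is equivalent to $x_{t,k}\le\hat\Phi_k(\mathbf w_t)-\hat\Phi_k(\mathbf w_t^*)$. Comparing $\mathbf w_t$ with $\mathbf w_t^*$ in (4) now yields

$$
\sum_{k<t}\lambda_{t,k}x_{t,k}\le\Phi_t(\mathbf w_t^*)-\Phi_t(\mathbf w_t)+\xi_t.
$$

Substituting into the first display proves (7). ∎

### A.2 Two auxiliary lemmas

**Lemma 2.** *Let $k<s\le t\le T$, $j\in\{1,2\}$, and $0\le c_s\le\dots\le c_t$. Then*

$$
\sum_{i=s}^tc_i\big(\ln(1+b^j_{i,k}x_{i,k})-\gamma\big)\le c_t\ell.
$$

*Proof:* By (7),

$$
e^\gamma C[t]\le C[t-1]+\rho_t+G_t, \tag{9}
$$

so $C[t]\le\rho+\sum_{i\le T}G_i$. For any $p\in\{s,\dots,t\}$, the account receives at least $\rho/(2T^3)$ at task $p$. Keeping only this deposit gives

$$
C[t]\ge C^j_k[t]\ge\frac{\rho}{2T^3}\prod_{i=p}^te^{-\gamma}(1+b^j_{i,k}x_{i,k}).
$$

Therefore $\sum_{i=p}^t(\ln(1+b^j_{i,k}x_{i,k})-\gamma)\le\ell$. Multiply by $c_p-c_{p-1}\ge0$, with $c_{s-1}=0$, and sum over $p$. ∎

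**Lemma 3.** *Let $M\ge0$. If real numbers $e_{t,k}$ satisfy $\sum_{i=k+1}^te_{i,k}\le M\sqrt{t-k}$ for all $k<t\le T$, then*

$$
\frac1T\sum_{t=2}^T\frac1{t-1}\sum_{k<t}e_{t,k}\le\frac{2M}{\sqrt T}.
$$

*Proof:* For fixed $k$, the sequence $e_{t,k}-M(\sqrt{t-k}-\sqrt{t-k-1})$ has nonpositive partial sums. By summation by parts, its sum against the positive decreasing weights $1/(t-1)$ is nonpositive. Summing over $k$ and telescoping the square roots gives

$$
\sum_{t=2}^T\frac1{t-1}\sum_{k<t}e_{t,k}\le M\sum_{t=2}^T\frac{\sqrt{t-1}}{t-1}\le2M\sqrt T.\qquad∎
$$

## B Proof of Theorem 1

Sum (7) over $I=\{s,\dots,t\}$. Since $e^\gamma C[i]\ge C[i]\ge0$,

$$
\sum_{i\in I}\big(\Phi_i(\mathbf w_i)-\Phi_i(\mathbf w_i^*)\big)\le C[s-1]+\sum_{i\in I}(\rho_i+\xi_i).
$$

Taking $s=1$ proves the first claim. For the second, iterate (9) to get

$$
C[s-1]\le\sum_{i<s}\rho_i+G\sum_{n\ge1}e^{-\gamma n}\le\sum_{i<s}\rho_i+\frac G\gamma,
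$$

and substitute. ∎

## C Proof of Theorem 2

Fix a task $k$ and omit it from subscripts. Put $\tilde z_i=\min\{z_i,B_{i-1}\}$ and $\tilde x_i=\tilde z_i-\delta'$. Then

$$
0\le z_i-\tilde z_i=x_i-\tilde x_i\le B_i-B_{i-1},\qquad|\tilde x_i|\le B_{i-1}. \tag{10}
$$

**Part (a).** Let $\kappa=\ln(\delta/\delta')=\ln(1+\epsilon/\delta')$. From (6),

$$
1+b^1_ix_i\ge1+b^1_i\tilde x_i=\frac{1+(\epsilon/\delta')\tilde z_i/B_{i-1}}{1+\epsilon/B_{i-1}}.
$$

Since $\tilde z_i/B_{i-1}\in[0,1]$, concavity shows that the logarithm of the numerator is at least $\kappa\tilde z_i/B_{i-1}$. The logarithm of the denominator is at most $\epsilon/B_{i-1}$. Also,

$$
\kappa\delta=-\delta\ln(1-\epsilon/\delta)\ge\epsilon+\frac{\epsilon^2}{2\delta}\ge\epsilon+\gamma B.
$$

Consequently,

$$
B_{i-1}\big(\ln(1+b^1_ix_i)-\gamma\big)\ge\kappa\tilde z_i-\epsilon-\gamma B\ge\kappa(\tilde z_i-\delta).
$$

Lemma 2 with $c_i=B_{i-1}$, together with (10), gives

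$$
\sum_{i=s}^ty_i\le\sum_{i=s}^t(\tilde z_i-\delta)+B\le\frac{B\ell}{\kappa}+B=H.
$$

Part (a) follows from (3).

**An estimate for any shape.** Write $\psi_i=\psi(Q[i-1])$, $t=k+n$, and $\Psi=\Psi_{t,k}$. We claim that

$$
\sum_{i=k+1}^{t}\psi_ix_i\le B\Psi\,n\,\mathcal E(n). \tag{11}
$$

We have $|b^2_i\tilde x_i|\le1/2$, and $\ln(1+v)\ge v-v^2$ for $v\ge-1/2$. Hence

$$
d_i\ln(1+b^2_ix_i)\ge\psi_i\tilde x_i-\frac{(\psi_iB_{i-1})^2}{d_i}
\ge\psi_i\tilde x_i-\frac{B\Psi}2\Big(\frac1{\sqrt{i-k}}+\sqrt\gamma\Big).
$$

The sequence $d_i$ is nondecreasing, with $d_t\le2B\Psi\sqrt n$ and $\gamma d_i\le2B\Psi\sqrt\gamma$. Lemma 2 with $c_i=d_i$ therefore yields

$$
\sum_{i=k+1}^t\psi_i\tilde x_i\le B\Psi\Big(2\ell\sqrt n+2n\sqrt\gamma+\sqrt n+\tfrac12n\sqrt\gamma\Big).
$$

By (10), replacing $\tilde x_i$ by $x_i$ adds at most $B\Psi\le B\Psi\sqrt n$. This proves (11).

**Part (b).** Squaring (2) and using $y_i\le x_i-\epsilon$ gives

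$$
\tfrac12\big(Q[i]^2-Q[i-1]^2\big)\le Q[i-1](x_i-\epsilon)+\tfrac12y_i^2.
$$

Since $Q[k]=0$, summation gives

$$
\epsilon\sum_{i=k+1}^tQ[i-1]\le\frac12\sum_{i=k+1}^ty_i^2+\sum_{i=k+1}^tQ[i-1]x_i.
$$

For $\psi(q)=q$, part (a) and $H\ge\delta$ imply $\Psi\le H$. Now (11) proves the bound for task $k$. For $\mathrm{Queue}_T$, apply Lemma 3 with

$$
e_{t,k}=Q_k[t-1]-\frac{y_{t,k}^2}{2\epsilon}-\frac{3BH\sqrt\gamma}{\epsilon},\qquad M=\frac{BH(2\ell+2)}{\epsilon}.\qquad∎
$$

## D Proof of Theorem 3

We first check that $h$ solves the Poisson equation of the Bernoulli queue, by the standard coupling argument. Put $q_n=\mathbb E\max_{0\le j\le n}S_j$, so that $q_n\uparrow q^*$.

**Lemma 4.** *The function $h$ is finite, nondecreasing and convex, and $0\le\psi^*(q)\le(q+1)/\epsilon$. The constant $q^*$ is finite, and for all $q\ge0$,*

$$
\mathbb E\,h\big((q+\beta_1-\delta)^+\big)=h(q)-q+q^*. \tag{12}
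$$

*If $1/\delta$ is an integer, then (8) holds.*

*Proof:* The increments of $S_n$ have mean $-\epsilon$ and are at least $-\delta$. Optional stopping gives

$$
\epsilon\,\mathbb E(\tau_v\wedge n)=-\mathbb ES_{\tau_v\wedge n}\le v+\delta.
$$

Thus $\mathbb E\tau_v\le(v+\delta)/\epsilon$. Since $\mathbb E\tau_v$ is nonnegative and nondecreasing in $v$, the claims about $h$ follow. The integral defining $\psi^*(q)$ is over an interval of length at most one, on which $v+\delta\le q+1$. This gives the bound on $\psi^*$.

Let $X_0^q=q$ and $X_n^q=(X_{n-1}^q+\beta_n-\delta)^+$, and put $I_n=\min_{0\le j\le n}S_j$. Unrolling the recursion gives

$$
X_n^q=\max\{q+S_n,\,S_n-I_n\}=X_n^0+(q+I_n)^+.
$$

Reversing the order of the increments shows that $\mathbb EX_n^0=q_n$. Also $(q+I_n)^+=\int_0^q\mathbf 1\{\tau_v>n\}\,dv$. Therefore

$$
h_N(q):=\sum_{n=0}^{N-1}(\mathbb EX_n^q-q_n)=\sum_{n=0}^{N-1}\mathbb E(q+I_n)^+\ \uparrow\ h(q).
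$$

By the Markov property,

$$
\mathbb Eh_N(X_1^q)=h_N(q)-q+q_N+\mathbb E(q+I_N)^+.
$$

The last term tends to zero because it is a term of a convergent series. The left side has a finite limit because $X_1^q$ takes two values. Letting $N\to\infty$ proves that $q^*$ is finite and gives (12).

If $1/\delta$ is an integer, the walk lies in $\delta\mathbb Z$ and descends in steps of $\delta$. Wald's identity gives $\epsilon\,\mathbb E\tau_v=\delta\lceil v/\delta\rceil$. Taking $q=0$ in (12) then gives $q^*=\delta'h(1-\delta)=\delta'(1-\delta)/(2\epsilon)$. ∎

We now prove the theorem. Fix $k$ and omit it from subscripts. Here $z_i\in[0,1]$ and $B\le1$, so Theorem 2(a) applies. Write $q=Q[i-1]$. Then $Q[i]\le(q+z_i-\delta)^+$, and $z\mapsto h((q+z-\delta)^+)$ is convex. Using (12),

$$
\begin{aligned}
h(Q[i])&\le(1-z_i)h((q-\delta)^+)+z_ih(q+1-\delta)\\
&=\mathbb E\,h\big((q+\beta_1-\delta)^+\big)+(z_i-\delta')\psi^*(q)\\
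&=h(q)-q+q^*+x_i\psi^*(q).
\end{aligned}
$$

Sum over $i$ and use $h\ge0$ and $h(0)=0$. Since $\Psi\le(H+1)/\epsilon$, (11) gives

$$
\sum_{i=k+1}^{k+n}(Q[i-1]-q^*)\le\sum_{i=k+1}^{k+n}\psi^*(Q[i-1])x_i\le\frac{H+1}{\epsilon}\,n\,\mathcal E(n).
$$

This is the bound for task $k$. The bound on $\mathrm{Queue}_T$ follows from Lemma 3 with $e_{t,k}=Q_k[t-1]-q^*-3(H+1)\sqrt\gamma/\epsilon$ and $M=(H+1)(2\ell+2)/\epsilon$. ∎

## E Proof of Theorem 4

### E.1 The instance

Let $u=\delta'-T^{-1/4}$ and $J=\lceil\ln^2T\rceil$. Draw independent Bernoulli$(u)$ variables $Z_{i,k}$ for $1\le i,k\le T$. Consider two properties.

**(P1)** For all $t\ne k$, we have $\sum_{i=1}^T(1-Z_{i,t})(Z_{i,k}-\delta')<0$.

**(P2)** For every $K\le T$, every set of at most $J$ distinct rows, and every binary pattern on those rows, the number of columns $k\le K$ with that pattern is within $T^{2/3}$ of its expectation.

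Each summand in (P1) has mean $-(1-u)T^{-1/4}$ and lies in an interval of length one. By Hoeffding's inequality and a union bound, the probability that either property fails is at most

$$
T^2e^{-2(1-u)^2\sqrt T}+2TJ(2T)^Je^{-2T^{1/3}}=o(1).
$$

Fix a matrix with both properties. Add the rows

$$
Z_{0,k}=\delta'/2,\qquad
Z_{T+t,k}=\begin{cases}1/T,&k=t,\\ \delta',&k\ne t,\end{cases}\qquad(1\le t\le T).
$$

For $w\in[0,2T]$ with nearest integer $i$, define

$$
\Phi_k(w)=\hat\Phi_k(w)=1-(1-Z_{i,k})\cos^2(\pi w).
$$

At half-integers, adjacent pieces have value one and derivative zero. These functions are therefore $2\pi^2$-smooth, take values in $[0,1]$, and satisfy $\Phi_k(i)=Z_{i,k}$. The point $0$ is feasible with tolerance $\delta'/2$. The point $T+t$ is feasible for (1) at task $t$, so $0\le\Phi_t(\mathbf w_t^*)\le1/T$.

Every weighted replay sequence lies in $\{0,1,\dots,T\}$. To see this, normalize the weights to sum to one. The minimum is below one, and a non-integer point with value below one is strictly improved by moving to its nearest integer. Next, by (P1), the set of rows $1\le i\le T$ with $Z_{i,t}=0$ is nonempty, and its average is strictly smaller than row $T+t$ in every coordinate. Hence $T+t$ is never a minimizer.

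We call $1,\dots,T$ the *pool points*.

### E.2 A small gap forces many distinct models

Fix a weighted replay sequence, and put

$$
\mu=\frac1T\sum_{t=1}^T\Phi_t(\mathbf w_t),\qquad\nu=\frac{2\mu}{\delta'}+T^{-1/3}.
$$

Since $\mu-1/T\le\mathrm{Gap}_T\le\mu$, we have $g\ge0$ and $\limsup_T\nu=2g/\delta'$. The point $0$ is deployed at most $\nu T$ times.

For $0\le j\le J$, let $T_j$ be the largest $t\in\{0,\dots,T\}$ such that $\mathbf w_1,\dots,\mathbf w_t$ include at most $j$ distinct pool points. By (P2), these pool points all have loss one on at least $T_ju^j-T^{2/3}$ of the first $T_j$ tasks. Each such task costs the learner at least $\delta'/2$. Therefore

$$
T_j\le\nu Tu^{-j}. \tag{13}
$$

### E.3 Reusing a model does not help

For $z\in[0,1]^m$, define

$$
F(z)=\max_{0\le n\le m}\sum_{i=1}^n(z_i-\delta).
$$

Then $0\le F\le m$, the function $F$ is $1$-Lipschitz in each coordinate, and $\mathbb EF(\beta_1,\dots,\beta_m)=q_m$. The next lemma is a case of the rearrangement inequality of Lorentz (1953).

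**Lemma 5.** *Partition the $m$ coordinates into blocks. Give all coordinates in a block a common Bernoulli$(u)$ value, independently across blocks. Then $\mathbb EF\ge q_m-mT^{-1/4}$.*

*Proof:* Let $n$ and $n'$ attain the maxima defining $F(z)$ and $F(z')$, and assume $n\le n'$ by symmetry. Using the index $n'$ for the coordinatewise maximum $z\vee z'$ and the index $n$ for the minimum $z\wedge z'$ gives

$$
F(z\vee z')+F(z\wedge z')\ge F(z)+F(z').
$$

Split one block into two and condition on the other blocks. Let $f$ be the resulting function of the two block values. Making these values independent decreases the expectation by

$$
u(1-u)\big(f(1,1)+f(0,0)-f(1,0)-f(0,1)\big)\ge0.
$$

Repeat until all blocks are singletons. Finally, coupling Bernoulli$(u)$ with Bernoulli$(\delta')$ coordinatewise changes the expectation by at most $mT^{-1/4}$. ∎

### E.4 The average queue

Fix $\alpha\in(0,1)$ and an integer $m\ge1$. We claim that, uniformly over weighted replay sequences,

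$$
\mathrm{Queue}_T\ge(1-\alpha)q_m-\frac{2m\nu}{\alpha}-o(1)\qquad(T\to\infty). \tag{14}
$$

This is trivial if $\nu>\alpha$, since $q_m\le m$. Otherwise, let $j\ge0$ be the largest integer with $u^j\ge\nu/\alpha$. Since $\nu\ge T^{-1/3}$, we have $j+1\le J$ for large $T$. By (13), $T_j\le\alpha T$, so $j+1$ distinct pool points have been deployed by task $T_j+1$.

Call a task *bad* if all these points have loss one on it. By (P2) and $u^{j+1}<\nu/\alpha$, at most $t\nu/\alpha+T^{2/3}$ of the first $t$ tasks are bad. For any other task $k$, we have $r_{s,k}=0$ whenever $s>k$ and $s\ge T_j+2$.

Take $t$ with $\alpha T+m+1\le t\le T-1$. Let $N_t$ count the zeros in the list $\mathbf w_t,\dots,\mathbf w_{t-m+1}$. Replace each zero by the pool point $1$, and call the resulting list $i_1,\dots,i_m$. By (3), every $k\le t-m$ satisfies

$$
Q_k[t]\ge F(Z_{i_1,k},\dots,Z_{i_m,k})-N_t-m\,\mathbf 1\{k\text{ is bad}\}.
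$$

Apply (P2) to the distinct rows in the list, and then apply Lemma 5. This gives

$$
\sum_{k\le t-m}F(Z_{i_1,k},\dots,Z_{i_m,k})\ge(t-m)(q_m-mT^{-1/4})-m2^mT^{2/3}.
$$

Since $t\ge\alpha T$, it follows that $\bar Q[t]\ge q_m-N_t-m\nu/\alpha-o(1)$, uniformly in $t$. Summing over $t$ and using $\sum_tN_t\le m\nu T$ proves (14). Hence

$$
\liminf_T\mathrm{Queue}_T\ge(1-\alpha)q_m-\frac{4mg}{\alpha\delta'}. \tag{15}
$$

**Part (a).** Set $g=0$ in (15), and let $\alpha\downarrow0$ and $m\to\infty$.

**Part (b).** Let $Y=S_m+\epsilon m$ and $\sigma^2=\delta(1-\delta)/2$. Then $\mathbb EY=0$, $\mathbb EY^2\ge m\sigma^2$, and $\mathbb EY^4\le3m^2$. Hölder's inequality gives

$$
\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\sigma^3\sqrt{m/3}.
$$

With $c_1=\sigma^3/(2\sqrt3)$, we obtain $q_m\ge\mathbb EY^+-\epsilon m\ge c_1\sqrt m-\epsilon m$. Taking $\alpha=1/2$ in (15) yields

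$$
\liminf_T\mathrm{Queue}_T\ge\frac{c_1}2\sqrt m-\frac{16(g+\epsilon)}{\delta}\,m.
$$

Put $s=c_1\delta/(64(g+\epsilon))$. If $s\ge1$, choose $m=\lfloor s^2\rfloor$. Then $s/2\le\sqrt m\le s$, and the right side is at least $c_1s/8$. If $s<1$, then $c_1s/8-1<0$. In both cases (b) holds with $c=c_1^2\delta/512$.

### E.5 The largest queue

For part (c), we may assume $a\le1/3$, so that $\nu=O(T^{-a})$. Let

$$
j=\Big\lfloor\frac{a\ln T}{2\ln(1/u)}\Big\rfloor.
$$

Then $j=\Theta(\log T)$ and $u^j\ge T^{-a/2}$. By (13), $T_j=o(T)$. Thus, for large $T$, at least $j+1$ distinct pool points are deployed before task $T/2$.

The point $0$ is deployed at most $\nu T=o(T/j)$ times. Some window of $j$ consecutive tasks in $(T/2,T]$ therefore uses only pool points. At least one of the $j+1$ early pool points, say $i_0$, does not occur in this window.

By (P2), the number of tasks $k\le T/2$ on which $i_0$ has loss zero and every model in the window has loss one is at least

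$$
\lfloor T/2\rfloor(1-u)u^j-T^{2/3}>0.
$$

For such a task, the reference loss is zero throughout the window. Its queue increases by $1-\delta$ at each of the $j$ steps, and so reaches at least $j(1-\delta)=\Omega(\log T)$. ∎
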